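# How Many Optimal Monotone Relabelings Does a Random Sample Have?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A training sample can usually be made monotone in several equally good ways. Feelders proposed to assess relabeling by drawing samples at random and averaging over all their optimal relabelings. We ask how many there are to average over. With $k$ classes and an attribute order of width $\omega$, a sample of size $s$ can have on the order of $s^{(k-1)\omega}$ optimal relabelings. We show that drawing the sample at random removes the growth with $s$, without any assumption on the labels. For two classes and independent draws from any distribution, the expected number is at most $2^{\omega}$. For $s$ observations drawn without replacement from any $N$, it is at most $(2+s/(N-s+1))^{\omega}$. Both bounds are sharp. For $k$ classes and absolute error we determine the largest possible expectation up to a constant factor in the exponent. For other convex loss functions we bound the expected logarithm.**

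## I. Introduction

A monotone relabeling changes the class labels of a data set so that an object scoring at least as high on every attribute never gets a lower label. Feelders [5] showed how to find all relabelings of minimum convex loss, and observed that the choice among them affects the classifier trained afterwards. His experiments therefore draw a random sample from a data set and average the prediction error over every optimal relabeling of that sample. He warns that there may be too many of them for this to be feasible.

For a given sample the warning is justified, since even with one attribute and two classes the number of optima can grow linearly with the sample size. But the samples in such an experiment are random, and a tie needs an exact balance between high and low labels. Can a data set be so rich in ties that its random samples still have many?

We show that the answer depends only on the number of classes, the sampling fraction, and the *width* $\omega$, the largest number of pairwise incomparable attribute vectors. Let $S$ consist of $s$ observations drawn without replacement from an arbitrary data set of size $N$. Let $R(S)$ be its number of optimal relabelings, and put

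$$\rho=\frac{s}{N-s+1}.$$

Thus $\rho<1$ whenever at most half of the data is drawn. For two classes and absolute error we prove that

$$\mathbb E\,R(S)\le(2+\rho)^{\omega},$$

and that this is asymptotically attained for every width and every sampling fraction below one. For $k$ classes the bound becomes $(2+\rho)^{7(k-1)\omega}$, and the factor 7 cannot be reduced below 1. Independent draws from a distribution correspond to $\rho=0$.

Section II fixes notation and proves a sampling inequality. Section III treats two classes and gives the lower bound. Sections IV and V deal with more classes and with other loss functions. Earlier work is discussed in section VI and the consequences for experiments in section VII. Section VIII concludes.

## II. Preliminaries

Let $D$ be a set of $N$ observations $z$, each with an attribute vector $\mathbf x_z$ and a label $y_z\in\{1,\dots,k\}$, where $k\ge2$. Attribute vectors are partially ordered by $\preceq$. A *monotone relabeling* of $S\subseteq D$ is a map $c:S\to\{1,\dots,k\}$ such that $\mathbf x_z\preceq\mathbf x_{z'}$ implies $c(z)\le c(z')$. It is *optimal* if it minimizes $\sum_{z\in S}H(c(z),y_z)$. We assume that $H(\ell,j)$ is convex in $\ell$, with its unique minimum at $\ell=j$. We write $S+z$ and $S-z$ for adding and deleting a point.

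For each *level* $\ell=1,\dots,k-1$ put

$$v_\ell(z)=H(\ell,y_z)-H(\ell+1,y_z),\qquad v_\ell(L)=\sum_{z\in L}v_\ell(z).$$

We call $z$ *high* at level $\ell$ if $y_z>\ell$, and *low* otherwise. Then $v_\ell$ is positive on high points and negative on low points, with values $\pm1$ for absolute error. By convexity, $v_\ell(z)$ is nonincreasing in $\ell$.

A *lower set* of $S$ contains, with each of its points, all points of $S$ below it. Upper sets are defined dually. A monotone relabeling corresponds to nested lower sets $L_\ell=\{z:c(z)\le\ell\}$, and its loss is a constant plus $\sum_\ell v_\ell(L_\ell)$. A lower set of $S$ is *$\ell$-optimal* if it minimizes $v_\ell$. The following fact is standard (compare [5], [10]).

**Proposition 1.** *If $L$ is $\ell$-optimal and $L'$ is $\ell'$-optimal, with $\ell\le\ell'$, then $L\cap L'$ is $\ell$-optimal and $L\cup L'$ is $\ell'$-optimal. A monotone relabeling is optimal if and only if each $L_\ell$ is $\ell$-optimal.*

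*Proof:* Since $v_{\ell'}(L\setminus L')\le v_\ell(L\setminus L')$, we have $v_\ell(L\cap L')+v_{\ell'}(L\cup L')\le v_\ell(L)+v_{\ell'}(L')$. This gives the first claim. In particular the largest $\ell$-optimal sets are nested, so all levels can be minimized simultaneously. □

We order each group of observations with equal attribute vectors linearly, highest labels first. This does not change the optimal sets. Indeed, a lower set that splits a group is improved by dropping its last member of the group if that member is high, and by adding the next member otherwise. So we may regard $\preceq$ as a partial order on $D$. By Dilworth's theorem, we can fix a partition of $D$ into chains $C_1,\dots,C_\omega$.

Let $S_s$ denote a uniformly random $s$-element subset of $D$. For a real function $\xi(z,T)$, defined for $T\subseteq D$ and $z\notin T$, put

$$\Pi_\xi(S)=\sum_{\{z,z'\}\subseteq S}\xi(z,S-z-z')\,\xi(z',S-z-z'),\qquad \Delta_\xi(S)=\sum_{z\in S}\xi(z,S-z)^2 .$$

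The first sum runs over unordered pairs of distinct points.

**Proposition 2.** *For $2\le s\le N$,*

$$\mathbb E\,\Pi_\xi(S_s)\ge-\frac{\rho}{2}\,\mathbb E\,\Delta_\xi(S_{s-1}).$$

*Equality holds if $\sum_{z\notin T}\xi(z,T)=0$ for all $T$.*

*Proof:* Expanding the square gives

$$0\le\sum_{|T|=s-2}\Big(\sum_{z\notin T}\xi(z,T)\Big)^2=2\sum_{|S|=s}\Pi_\xi(S)+\sum_{|S|=s-1}\Delta_\xi(S).$$

Divide by $2\binom Ns$ and use $\binom N{s-1}=\rho\binom Ns$. □

We will choose $\xi$ so that every tie contributes $-1$ to $\Pi_\xi$, while very few pairs contribute $+1$.

## III. A Sharp Bound for Two Classes

In this section the loss is absolute error and, up to and including theorem 1, $k=2$. Let $A$ and $B$ be the sets of high and low points of $D$. The *violation graph* joins $a\in A$ to $b\in B$ when $a\prec b$.

Call $Z\subseteq S$ *closed* if it contains all neighbours in $S$ of its low points. Its *cost* is $|Z\cap A|+|(S\cap B)\setminus Z|$. The points counted here form a vertex cover of the violation graph of $S$, and every cover arises in this way. Let $\nu(S)$ be the minimum cost, which is nondecreasing in $S$. Closed sets of this cost are called optimal. Cost is modular, so unions and intersections of optimal closed sets are optimal.

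Every lower set is closed. Conversely, the lower set generated by the low points of a closed set $Z$ costs no more than $Z$. Hence optimal lower sets are optimal closed sets. An optimal closed set is determined by its low points.

For $0\le j\le\omega$, let $R_j(S)$ be the number of different intersections of optimal closed sets with $B\cap(C_{j+1}\cup\dots\cup C_\omega)$. Then $R\le R_0$ and $R_\omega=1$. We will compare $R_{j-1}$ with $R_j$.

Fix $j\ge1$. Let $B_<$, $B_j$ and $B_>$ be the low points in chains of index less than, equal to and greater than $j$. The *trace* of $Z$ is $Z\cap B_>$. A set $F$ is *viable* for $S$ if it is the trace of an optimal closed set, so there are $R_j(S)$ viable sets.

The neighbourhoods of the points of $B_j$ are nested. We can therefore fix a linear order $\lhd$ on $A\cup B_j$ that agrees with $\prec$ on $B_j$ and satisfies

$$a\lhd b\iff a\prec b\qquad(a\in A,\ b\in B_j).$$

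For $Y\subseteq A$, let $r(Y)$ be the size of a largest matching between $Y$ and $S\cap B_<$ in the violation graph. This is the rank function of a matroid on $A$ [4].

Given $F\subseteq S\cap B_>$, let $A_F$ be the set of high points with no neighbour in $F$. A point $z\in D$, which need not be in $S$, is a *letter* for $(S,F)$ if

- $z\in B_j$, or
- $z\in A_F$ and $z$ lies in the matroid span of $\{a\in S\cap A_F: z\lhd a\}$.

List the letters that belong to $S$ in the order $\lhd$, writing an opening bracket for a high point and a closing bracket for a low point. Call the resulting word $W(S,F)$, and put

$$\kappa(S,F)=|(S\cap B_>)\setminus F|+|(S\cap A)\setminus A_F|+r(S\cap A_F).$$

Adding a letter to $S$, or deleting one, changes neither the matroid nor the span of any final segment of $S\cap A_F$. *It therefore leaves $\kappa$ and the set of letters unchanged, and only inserts or deletes one bracket in the word.* We use this throughout.

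Match the brackets in the usual way, and let $\mu(S,F)$ be the number of matched pairs. The *core* of the word is the balanced part that lies after all unmatched closing brackets and before all unmatched opening brackets. Let $J(S,F)$ be the number of outermost pairs in the core. The $J+1$ positions before, between and after these pairs are the *good cuts*. Equivalently, a cut is good if the word on its left has no unmatched opening bracket and the word on its right has no unmatched closing bracket.

**Proposition 3.** *Among the closed sets of $S$ with trace $F$, the minimum cost is $\kappa+\mu$. The minimizers have exactly $J+1$ different intersections with $B_j$, namely the sets of low letters of $S$ to the left of a good cut.*

*Proof:* Put $Y=S\cap A_F$. For $K\subseteq S\cap B_j$, let $Y_K$ be the set of neighbours of $K$ in $Y$. A closed set with trace $F$ that meets $B_j$ in $K$ must contain $(S\cap A)\setminus A_F$ and $Y_K$. What remains to be chosen is a vertex cover between $Y\setminus Y_K$ and $S\cap B_<$. By König's theorem, the least possible cost is

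$$\kappa-r(Y)+|(S\cap B_j)\setminus K|+|Y_K|+r(Y\setminus Y_K).\tag{1}$$

Adding to $K$ a point below its largest element leaves $Y_K$ unchanged and lowers (1). So only initial segments $K$ matter.

For such $K$, cut the word just after the last element of $K$, or at the start if $K$ is empty. The rank of a final segment of $Y$ equals its number of non-letters. Hence (1) equals $\kappa$, plus the number of opening brackets to the left of the cut, plus the number of closing brackets to its right. At any cut, each matched pair contributes at least one to this count, and the count equals $\mu$ exactly at the good cuts. Every good cut is at the start or just after a closing bracket, so it arises from exactly one $K$. □

It follows that

$$R_{j-1}(S)=\sum_{F\text{ viable for }S}\big(1+J(S,F)\big).\tag{2}$$

For each $F\subseteq B_>$ we now define a function $\xi_F$. Suppose that $F$ is viable for $T$, that $z\notin T$ is a letter for $(T,F)$, and that the order $\lhd$ places $z$ at a good cut of $W(T,F)$. Then $\xi_F(z,T)$ is $+1$ if $z$ is high and $-1$ if $z$ is low. In all other cases it is 0.

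**Proposition 4.** *If $F$ is viable for $S$, then $\Pi_{\xi_F}(S)\le1-J(S,F)$ and $\Delta_{\xi_F}(S)\le2$. Otherwise $\Pi_{\xi_F}(S)\le0$ and $\Delta_{\xi_F}(S)=0$.*

*Proof:* Suppose the pair $z\lhd z'$ makes a nonzero contribution to $\Pi_{\xi_F}(S)$, and let $T=S-z-z'$. Then $W(S,F)=W_1\,z\,W_2\,z'\,W_3$, where $W_1$ has no unmatched opening bracket, $W_2$ is balanced, and $W_3$ has no unmatched closing bracket. There are four possibilities.

| Type | $z,\ z'$ | Position in $W(S,F)$ | Contribution |
|---|---|---|---|
| 1 | high, low | an outermost pair of the core | $-1$ |
| 2 | high, high | the first two unmatched opening brackets | $+1$ |
| 3 | low, low | the last two unmatched closing brackets | $+1$ |
| 4 | low, high | the last unmatched closing and first unmatched opening bracket | $-1$ |

Types 2, 3 and 4 each occur at most once. For these types $\mu(T,F)=\mu(S,F)$, so

$$\nu(S)\le\kappa+\mu=\nu(T)\le\nu(S).\tag{3}$$

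Hence $F$ is viable for $S$ whenever one of them occurs. Similarly, a point contributing to $\Delta_{\xi_F}(S)$ is the first unmatched opening or the last unmatched closing bracket, and (3) holds with that single point deleted. This proves the claims about $\Delta_{\xi_F}$ and about non-viable $F$.

Now let $F$ be viable for $S$, and write $\nu=\nu(S)$. It suffices to prove two statements.

*(i) Every outermost pair $a,b$ of the core contributes $-1$.* Let $T=S-a-b$. Both points fall at good cuts of $W(T,F)$. By proposition 3, the least cost in $T$ with trace $F$ is $\nu-1$. We must show that $F$ is viable for $T$.

If it is not, some closed set $Z'$ of $T$ costs at most $\nu-2$. Then $Z=Z'+a$ is an optimal closed set of $S$ that omits $b$. Proposition 3 also gives optimal closed sets $Z_0,Z_1$ of $S$, both with trace $F$, such that $b\notin Z_0$ and $b\in Z_1$. Since $a\prec b$, we have $a\in Z_1$. So $(Z\cap Z_1)\cup Z_0$ is optimal, has trace $F$, contains $a$ and omits $b$. Deleting $a$ from it gives a closed set of $T$ with trace $F$ and cost $\nu-2$, a contradiction.

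*(ii) If types 2 and 3 both occur, then so does type 4.* Let $a$ be the first unmatched opening bracket and $b$ the last unmatched closing bracket. By (3) and monotonicity, $\nu(S-a)=\nu(S-b)=\nu$. Hence every closed set of $S$ that contains $a$, or omits $b$, costs at least $\nu+1$.

Let $Z'$ be optimal for $T=S-a-b$, let $Z=Z'+a$, and let $Z_0$ be optimal for $S$. Then

$$(\nu(T)+2)+\nu=\operatorname{cost}(Z\cup Z_0)+\operatorname{cost}(Z\cap Z_0)\ge2\nu+2 .$$

So $\nu(T)=\nu$. Deleting $a$ and $b$ preserves $\kappa+\mu$, so $F$ is viable for $T$. Both points fall at good cuts of $W(T,F)$, and the pair contributes $-1$. □

**Theorem 1.** *For two classes and absolute error, $\mathbb E\,R(S_s)\le(2+\rho)^\omega$.*

*Proof:* By proposition 4 and (2),

$$\sum_F\Pi_{\xi_F}\le2R_j-R_{j-1},\qquad\sum_F\Delta_{\xi_F}\le2R_j .$$

Apply proposition 2 to each $\xi_F$ and add. Since $\rho$ increases with the sample size, for $2\le t\le s$ we get

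$$\mathbb E\,R_{j-1}(S_t)\le2\,\mathbb E\,R_j(S_t)+\rho\,\mathbb E\,R_j(S_{t-1}).$$

All $R_j$ equal 1 on samples with at most one point. Downward induction on $j$ now gives $\mathbb E\,R_j(S_t)\le(2+\rho)^{\omega-j}$ for all $t\le s$. □

As an example, take a chain with labels $2,1,2,1$ and let $s=2$, so that $\rho=2/3$. Three of the six samples are of type 1, and there is one of each other type. Thus $\mathbb E\,\Pi=-1/3$, while $\Delta=1$ on every single point. Proposition 2 holds with equality. The same happens for every alternating chain, which leads to the lower bound.

**Theorem 2.** *Fix $k$, $\omega$ and $q\in[0,1)$. There are arbitrarily large data sets with two attributes and width $\omega$ such that, for absolute error, as $s\to\infty$ and $s/N\to q$,*

$$\mathbb E\,R(S_s)\ge(2+\rho)^{(k-1)\omega}-o(1).$$

*Proof:* First let $k=2$ and $\omega=1$, and let $D$ be a chain with labels $2,1,2,1,\dots,2,1$. The only trace is $F=\varnothing$, all points are letters, and $R=1+J$. Write $\xi=\xi_\varnothing$.

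A good cut of $T$ is preceded by a low point or the start of the word. It is followed by a high point or the end of the word. The absent points that fall at the cut therefore include equally many high and low points. So $\sum_z\xi(z,T)=0$, and equality in proposition 2 gives

$$\mathbb E\,J(S_s)=\mathbb E\,(\Pi_\xi+J)(S_s)+\frac\rho2\,\mathbb E\,\Delta_\xi(S_{s-1}).$$

Both $\Pi_\xi+J$ and $\Delta_\xi$ are bounded. They equal 1 and 2 whenever the word has at least two unmatched brackets of each kind. We show that this has probability tending to one.

Split $D$ into consecutive pairs, and let $M$ be the number of pairs with exactly one sampled point. For fixed $i\equiv s\pmod2$,

$$\frac{\Pr(M=i+2)}{\Pr(M=i)}=\frac{(s-i)(N-s-i)}{(i+1)(i+2)}\to\infty ,$$

so $M\to\infty$ in probability. Complete pairs cancel. Given the number of sampled points in each pair, the lone points form a simple random walk of $M$ steps. The numbers of unmatched brackets are the heights of its two endpoints above its minimum, and both tend to infinity in probability. The same holds for $S_{s-1}$. Hence $\mathbb E\,R=2+\rho-o(1)$.

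In general, take $\omega$ mutually incomparable chains in the plane. Each consists of $k-1$ consecutive segments of equal length, and segment $\ell$ has labels $\ell+1,\ell,\dots,\ell+1,\ell$. Clipping a relabeling of segment $\ell$ to $\{\ell,\ell+1\}$ does not increase its loss. So any combination of optimal two-class relabelings of the sampled segments is an optimal relabeling of the sample.

Given their sizes, the samples from the segments are independent and uniform. With probability tending to one, each has size $(1+o(1))\,s/((k-1)\omega)$. The result follows from the first case. □

If all of this last data set is used, it has at least $(1+N/(2d))^d$ optimal relabelings, where $d=(k-1)\omega$. So the randomness of the sample is essential.

## IV. Extension to $k$ Classes

We keep absolute error, and write $m=k-1$ and $d=m\omega$. By proposition 1, $R$ is at most the product over $\ell$ of the number of $\ell$-optimal sets. Applying theorem 1 at each level, and bounding the geometric mean by the arithmetic mean, gives

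$$\mathbb E\,R(S_s)^{1/(k-1)}\le(2+\rho)^\omega.\tag{4}$$

This does not bound $\mathbb E\,R$, because the levels are dependent. To do that, we delete points from many ties at once.

An upper set $V$ of $D$ is *$\ell$-tight* for $T$ if $T\setminus V$ is $\ell$-optimal for $T$. A set $Y\subseteq D\setminus T$ is a *high marking* of $T$ if there are sets $V_1,\dots,V_m$, with $V_\ell$ being $\ell$-tight, such that each $z\in Y$ is a minimal element of some $V_\ell$ with $\ell<y_z$. *Low markings* are defined by reversing the order and the labels. Let $\alpha_n(T)$ and $\beta_n(T)$ count the high and low markings of size $n$.

**Proposition 5.**

$$\sum_{|S|=s}R(S)\le2^d\sum_{n\ge0}\ \sum_{|T|=s-2n}\alpha_n(T)\,\beta_n(T).$$

*Proof:* Take an optimal relabeling $L_1\subseteq\dots\subseteq L_k=S$. An *$\ell$-step* is a minimal nonempty set $K\subseteq L_{\ell+1}\setminus L_\ell$ such that $L_\ell\cup K$ is $\ell$-optimal. By proposition 1 the steps are disjoint, and the union $L'_\ell$ of $L_\ell$ with all $\ell$-steps is $\ell$-optimal.

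An $\ell$-step $K$ has $v_\ell(K)=0$, and its nonempty proper lower subsets have $v_\ell\ge1$. Choose a minimal element $a_K$ and a maximal element $b_K$ of $K$. Then $a_K$ is high and $b_K$ is low at level $\ell$. Let $T$ be $S$ without all these points, for all levels.

We claim that $L_\ell\cap T$ and $L'_\ell\cap T$ are $\ell$-optimal for $T$. Partition $T$ into the pieces $E_i=L_i\setminus L'_{i-1}$, where $L'_0=\varnothing$, and the pieces $K-a_K-b_K$.

- For $i>1$, lower subsets of $E_i$ have $v_{i-1}\ge0$, by optimality of $L'_{i-1}$. For $i<k$, upper subsets of $E_i$ have $v_i\le0$, by optimality of $L_i$.
- Let $K$ be an $i$-step and $X$ a lower subset of $K-a_K-b_K$. Then $X+a_K$ is a nonempty proper lower subset of $K$, so $v_i(X)\ge0$. The whole piece has $v_i=0$, so its upper subsets have $v_i\le0$.

Let $L$ be either of the two sets in the claim. Since $v_i$ is nonincreasing in $i$, upper subsets of the pieces inside $L$ have $v_\ell\le0$, and lower subsets of the pieces outside $L$ have $v_\ell\ge0$. Every lower set of $T$ meets each piece in a lower subset, so none improves on $L$. This proves the claim.

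If $K$ is an $\ell$-step, then $a_K$ is minimal in $S\setminus L_\ell$ and $b_K$ is maximal in $L'_\ell$. The upper sets of $D$ generated by the sets $S\setminus L_\ell$ therefore show that the points $a_K$ form a high marking of $T$. The lower sets generated by the sets $L'_\ell$ show that the points $b_K$ form a low marking.

The set $T$ and the two markings determine $S$. Along a chain, the levels of the points $a_K$ strictly increase. So these levels are determined by the set of pairs (chain, level) that occur, for which there are at most $2^d$ choices. Finally, for $\ell=m,\dots,1$, we recover $L_\ell$ as the largest $\ell$-optimal set inside $L_{\ell+1}$ that avoids the points $a_K$ of level $\ell$. □

**Proposition 6.**

$$\sum_{n\ge0}\ \sum_{|T|=s-2n}\alpha_n(T)^2\le\binom Ns\binom{3d}{d}(3+\rho)^{2d},$$

*and the same holds for $\beta_n$.*

*Proof:* By symmetry we only treat $\alpha_n$. The left side counts triples $(T,Y,Y')$, where $Y$ and $Y'$ are high markings of $T$ of equal size. We show that the triple can be recovered from $T\cup Y\cup Y'$ and a short code.

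List witnessing sets for the two markings as $V_1,V'_1,\dots,V_m,V'_m$. Let $t(z)$ be the number of them that contain $z$, and let $U_i=\{z\in D:t(z)\ge i\}$. By proposition 1, replacing two adjacent sets in the list by their union and their intersection, in that order, preserves tightness at both positions. Repeating this as in bubble sort produces $U_1,\dots,U_{2m}$. Hence $U_i$ is $\lceil i/2\rceil$-tight.

Let $G_\ell$ be the smallest $\ell$-tight set. If $z\notin T$ is minimal in an $\ell$-tight set $V$, then $V-z$ is $\ell$-tight too, so $z\notin G_\ell$. For $z\in Y\cup Y'$ we may thus define $e(z)=\min\{\ell:z\notin G_\ell\}$, and we have $e(z)<y_z$.

Such a point $z$ is minimal in one of the witnessing sets, so $t(z')<t(z)$ for all $z'\prec z$. Hence $z$ is minimal in $U_{t(z)}$, and $e(z)\le\lceil t(z)/2\rceil$.

Suppose we are given $T\cup Y\cup Y'$, together with the triples (chain, $e$, $t$) of the points of $Y\cup Y'$. We identify and delete these points in lexicographic order of $(e,t)$. Let $z$ be the next one, let $X$ be the set of those not yet deleted, including $z$, and let $\ell=e(z)$.

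The set $V=G_\ell\cup U_{t(z)}$ is $\ell$-tight, contains $X$, and has $z$ as a minimal element. Every $x\in X$ is high at level $\ell$, since $y_x>e(x)\ge\ell$. So every lower set $L$ of $T\cup X$ satisfies

$$v_\ell(L)\ge v_\ell(L\cap T)\ge v_\ell(T\setminus V),$$

and the first inequality is strict if $L$ meets $X$. Also, $T\setminus V$ is itself a lower set of $T\cup X$. The largest $\ell$-optimal set of $T\cup X$ therefore omits $z$ and contains all points of $T\cup X$ below $z$. This identifies $z$ as the lowest remaining point of its chain outside that set.

It remains to count the codes. Along a chain, $t$ is strictly increasing on $Y\cup Y'$ and $e$ is nondecreasing. It therefore suffices to record:

1. for each of the $2d$ pairs (chain, $t$), whether it is unused or belongs to a point of $Y\setminus Y'$, $Y'\setminus Y$ or $Y\cap Y'$;
2. the multiset of pairs (chain, $e$).

The multiset has at most $2d$ elements of $d$ kinds, which gives at most $\binom{3d}{d}$ possibilities. If $|Y\cap Y'|=i$, there are $\binom N{s-i}\le\rho^i\binom Ns$ possibilities for $T\cup Y\cup Y'$, and $\binom{2d}{i}3^{2d-i}$ for the first record. Summing over $i$ gives the bound. □

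**Theorem 3.** *For $k$ classes and absolute error, $\mathbb E\,R(S_s)\le(2+\rho)^{7(k-1)\omega}$.*

*Proof:* Combine propositions 5 and 6, using $\alpha_n\beta_n\le(\alpha_n^2+\beta_n^2)/2$ and $\binom{3d}{d}\le(27/4)^d$. This gives $\mathbb E\,R\le\big(\tfrac{27}{2}(3+\rho)^2\big)^d$. Finally, $\tfrac{27}{2}(3+\rho)^2\le32(2+\rho)^2\le(2+\rho)^7$. □

## V. Other Convex Loss Functions

The preceding arguments use the fact that all weights are $\pm1$. Proposition 2 also applies to unequal weights, such as those of squared error, and yields a weaker bound that is still free of the sample size.

**Theorem 4.** *For every loss function as in section II,*

$$\mathbb E\log R(S_s)\le(k-1)\,\omega\log\big(1+(2+\rho)\omega\big).$$

*Proof:* We may assume $s\ge2$. Fix a level, and let "optimal" refer to that level. Call two points of $S$ equivalent if no optimal set separates them. A *block* is an equivalence class that lies in some, but not all, optimal sets.

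For a block $K$, let $L$ be the largest optimal set avoiding $K$. The smallest optimal set containing $K$ lies inside $L\cup K$, because each of its other points belongs to an optimal set avoiding $K$. So $L\cup K$ is optimal. Choose $a_K$ minimal and $b_K$ maximal in $K$. Since $L+a_K$ and $(L\cup K)-b_K$ are lower sets, $a_K$ is high and $b_K$ is low. Let $J_{ij}$ count the blocks with $a_K\in C_i$ and $b_K\in C_j$.

Let $f_i(S)$ be the lowest point of $S\cap C_i$ outside the largest optimal set. Let $g_j(S)$ be the highest point of $S\cap C_j$ inside the smallest optimal set. Either may be undefined. Put $\xi(z,T)=1$ if $z$ is high and $z=f_i(T+z)$. Put $\xi(z,T)=-1$ if $z$ is low and $z=g_j(T+z)$. Otherwise put $\xi(z,T)=0$.

Consider a block $K$ counted by $J_{ij}$. A lower set of $S-b_K$ either is a lower set of $S$, or becomes a strictly better one when $b_K$ is added. So the optimal sets of $S-b_K$ are those of $S$ that avoid $K$. The largest of them is $L$, and thus $a_K=f_i(S-b_K)$. Dually, $b_K=g_j(S-a_K)$. The pair $\{a_K,b_K\}$ therefore contributes $-1$ to $\Pi_\xi(S)$.

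Next suppose that two high points $z\prec z'$ contribute $+1$, so that $z=f_i(S-z')$ and $z'=f_i(S-z)$. The optimal sets of $S-z'$ avoid $z$, so they are lower sets of $S$. Since $z'$ is high, they are exactly the optimal sets of $S$. Hence $z=f_i(S)$, which determines the pair. Dually, at most one pair of low points contributes $+1$.

We conclude that $\Pi_\xi\le2-J_{ij}$ and $\Delta_\xi\le2$. Proposition 2 gives $\mathbb E\,J_{ij}\le2+\rho$.

An optimal set is determined by the points $a_K$ that it contains, and in each chain these form an initial segment of the points $a_K$. So there are at most $\prod_i(1+\sum_jJ_{ij})$ optimal sets. Take logarithms, apply Jensen's inequality, and sum over the levels. □

## VI. Related Work

Feelders [5] computes the range of optimal labels of each point. Stegeman and Feelders [16] describe the structure of all optimal relabelings, enumerate them efficiently, and show that counting them is #P-complete. Jordan et al. [10] characterize the optimal solutions of isotonic regression. For the related problem of approximately counting independent sets in a bipartite graph on $n$ vertices, Liu and Yin [11] give an algorithm that runs in time $\exp(\tilde O(n^{1/3}))$. These results concern a given instance, and do not bound the number of optima of a random sample.

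The best earlier bounds we know of count all monotone labelings, optimal or not. A chain partition gives $(1+s/\omega)^{(k-1)\omega}$, and our theorems remove the dependence on $s$ from this. For uniform points in the $p$-dimensional cube, Gamarnik and Gaudio [6] bound the expected number of monotone binary labelings by $\exp(O(s^{1-1/p}))$. There the width grows with the sample, and we do not improve the order of their exponent.

With one attribute and labels given by fair coin flips, optimal relabelings are the minimizers of a simple random walk. Helfer and Wise [9] give a combinatorial proof that the extremum of such a walk is unique with probability at least $1/2$, and Dwass [3] counts closed walks by their number of maxima. The constant 2 is familiar from that setting. Theorem 1 shows that no distribution of the labels exceeds it, and that order relations between chains cannot push the expectation above $2^\omega$. The isolation lemma [12] also limits ties by randomness, but it perturbs the weights over a range that grows with the instance.

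Several of our tools are borrowed. Rademaker et al. [14] use the violation graph for relabeling. The lattice of minimum vertex covers goes back to Dulmage and Mendelsohn [2], and step (ii) of proposition 4 is a form of their exchange theorem for matchings. Bracket matching is used as by Greene and Kleitman [8]. Double counting by adding and deleting sample points underlies the work of Clarkson and Shor [1] and of Gärtner and Welzl [7]. Proposition 2 combines it with the expansion of a square, as is done in flag algebras [15].

## VII. Consequences for Experiments

We first transfer the results to independent draws.

**Corollary.** *Let $S$ consist of $s$ independent draws from any distribution of labeled attribute vectors.*

1. *If the attribute vectors lie in a set of width $\omega$, then theorems 1, 3 and 4 and inequality (4) hold with $\rho=0$. For absolute error, the supremum of $\mathbb E\,R(S)$ over all such distributions and all $s$ lies between $2^{(k-1)\omega}$ and $2^{7(k-1)\omega}$. For $k=2$ it equals $2^\omega$.*
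2. *Without any restriction on the distribution, for absolute error,*
$$\mathbb E\log R(S)\le2(k-1)\log3\cdot\mathbb E\,\omega(S),$$
*where $\omega(S)$ is the width of the sample.*

*Proof:* Generate $S$ as a random $s$-element subset of a data set $D$ of $N$ independent draws, and apply the bounds conditionally on $D$. Letting $N\to\infty$ gives the upper bounds in part 1. For the lower bound, draw uniformly from the data sets of theorem 2 with $s^2/N\to0$, so that the draws are distinct with probability tending to one.

For part 2, take $N=2s$, so that $\rho<1$. Then use (4), Jensen's inequality, and $\omega(D)\le\omega(S)+\omega(D\setminus S)$. □

For example, with one continuous attribute and two binary attributes the width is at most 4. For two classes and absolute error, a sample of independent draws then has at most 16 optimal relabelings on average, however large it is and whether or not the true relation is monotone.

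The optimal relabelings correspond to the minimum cuts of a network, and can be listed with polynomial delay [13], [16]. Suppose that the loss is absolute error, that at most half of the data is drawn, and that the classifier is trained and tested in polynomial time. By theorem 3, one repetition of the experiment in [5], with exact averaging over all optimal relabelings, then takes expected time $2^{O(k\omega)}N^{O(1)}$ on every data set. The exponent of $N$ does not depend on $k$ or $\omega$.

## VIII. Conclusion

The expected number of optimal monotone relabelings of a random sample is bounded in terms of the width, the number of classes and the sampling fraction alone, when the loss is absolute error. For two classes we found the sharp bound $(2+\rho)^\omega$, and for $k$ classes the right exponent up to a constant factor.

Two gaps remain. Inequality (4) and theorem 2 suggest that the factor 7 in theorem 3 can be replaced by 1, but we have not proved this. For other convex loss functions we have only bounded the expected logarithm, and we do not know whether the additional factor $\log\omega$ is needed.
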